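# Tractable training of generalizable one-bit neural nets takes Θ(log d) bits per weight

Claude

*Autonomous unpublished manuscript*

**MSC:** 68Q32, 68Q17, 62M45

**Keywords:** Quantized neural networks; Generalizability; Model compression; Computational complexity

## Abstract

Suppose that a neuron with $d$ weights in $\{-1,1\}$ classifies a distribution without error. Training it in full precision is a linear program, and exhaustive search finds a generalizable model of $d$ bits. This paper determines how many bits are needed when the model must be computed in polynomial time. For inputs in $\{-1,1\}^d$, the answer is $\Theta(d\log d)$ under the Gap Exponential Time Hypothesis, and $O(d\log\log d)$ bits are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds hold for every training algorithm, architecture and number format, and for any constant advantage over guessing. They apply as soon as the normalized margin is polynomially smaller than $d^{-1/2}$, whereas $O(d)$ bits suffice at margin $d^{-1/2}$. The cost of $\Theta(\log d)$ bits per weight extends to deep ReLU networks. For inputs of unrestricted precision, a lattice-based training algorithm uses $O(d^2)$ bits, and the exponent 2 is optimal under the Learning with Errors assumption.

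## 1. Introduction

Deep learning (DL) models are routinely stored with a few bits per weight, and sometimes with a single bit. Such quantization can fail for two reasons. An accurate low-precision model may not exist, or it may exist and be out of reach of efficient training. This paper measures the second obstruction.

Hernandez, Taslimi, Lee, Liu, and Pardalos (2022) give two kinds of generalization bounds for quantized networks. Their bound for globally optimal solutions (Theorem 2.4) charges nothing for a coarse grid, provided that the grid contains a good network. Their bound for tractably computable, fully quantized solutions (Theorem 2.17) has an additional term that grows with the grid spacing. Their synthetic experiments show no such deterioration. This leaves two gaps.

- *Gap 1.* Suppose that a one-bit model is perfect and that full-precision training is easy. It is unknown whether an efficient algorithm can always find a generalizable model with $O(1)$ bits per original weight. The NP-hardness of finding one-bit weights does not settle this, because the algorithm could use eight bits, a codebook, or a different network.
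- *Gap 2.* If a constant number of bits is not enough, the correct number is unknown, as is its dependence on the margin and on the precision of the inputs.

We close both gaps under standard complexity assumptions. Some assumption is necessary, since $d$ bits suffice if $\mathrm P=\mathrm{NP}$. Table 1 summarizes the results.

**Table 1.** Bits per weight for generalizable polynomial-time training. A global optimum needs $O(1)$ bits per weight in every row.

| Perfect model | Inputs | Sufficient | Insufficient | Assumption |
|---|---|---|---|---|
| $\pm1$ neuron, margin $\Omega(d^{-1/2})$ | $\pm1$ | $O(1)$ | | |
| $\pm1$ neuron, margin $d^{-1/2-\eta}$ | $\pm1$ | $\eta\log d+O(1)$ | $o(\log d)$ | Gap-ETH |
| $\pm1$ neuron, margin $d^{-1/2-\eta}$ | $\pm1$ | $\eta\log d+O(1)$ | $O(\log\log d)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Ternary network of Section 2.2.4 | $\pm1$ | $O(\log d)$ | $o(\log d)$ | Gap-ETH |
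| $\pm1$ neuron | integers | $d/2+O(\log d)$ | $O(d^{1-\eta})$ | LWE |

The main result is the lower bound in the second row. It shows that, in the worst case, no efficient combination of quantization-aware training, pruning, distillation and entropy coding improves on plain rounding by more than a constant factor. All the lower bounds follow from one unconditional inequality, which reduces the incompressibility of a classifier to an anti-concentration estimate.

Sections 1.1 and 1.2 review earlier work and fix notation. Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

### 1.1. Related works on quantized training

Pitt and Valiant (1988) proved that fitting a threshold function with weights in $\{0,1\}$ is NP-hard. Arora, Babai, Stern, and Sweedyk (1997) and Amaldi and Kann (1998) proved inapproximability for related linear problems, including finding the sparsest separating hyperplane. We use the encoding of Label Cover by linear equations from the former work. These results prescribe the form of the output, so they do not bound the size of a general model.

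Li et al. (2017) explain why particular training algorithms benefit from high-precision latent weights. Bartan and Pilanci (2021) train binary two-layer networks with polynomial activations in polynomial time by increasing the width. Doron-Arad and Mossel (2026) classify empirical risk minimization with polynomially many bits, and Tiegel (2022) gives lattice-based hardness for halfspaces with noisy labels. In the last two works, training is hard even at high precision. Every class of tasks considered here is noiseless and efficiently learnable.

Two works are closest to ours. Garg, Jha, Mahloujifar, Mahmoody, and Wang (2022) show that efficient learners can need much larger models than unbounded learners. Their hypothesis class is built for this purpose from pseudorandom generators. Our Theorem 2.13 uses their strategy of replacing pseudorandom data by incompressible data.

Hirahara (2022) proves that approximating the size of the smallest program that predicts a distribution is NP-hard. Our main reduction borrows his idea of secret-sharing the label and masking the shares with long random strings. His targets are parities, for which Gaussian elimination always finds a model of $d$ bits. Our lower bounds must exceed $d$. To achieve this, we let competing masks share the same input coordinates, and we bound the entropy of every real combination of masks that reveals the label. To our knowledge, no superlinear lower bound was known for one-bit neurons when the format of the output is unrestricted.

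### 1.2. Notation and network architecture

We write $\|\cdot\|$ for the 2-norm, $\log$ for the base-2 logarithm, and $[\cdot]_+$ for the ReLU. A *task* is a finitely supported distribution $\mathbb D$ of pairs $(\mathbf x,y)\in\mathbb Z^d\times\{-1,1\}$. For a classifier $h$ with values in $\{-1,1\}$, let

$$\mathrm{err}_{\mathbb D}(h)=\mathbb P[h(\mathbf x)\ne y],\qquad \mathrm{cor}_{\mathbb D}(h)=\mathbb E[y\,h(\mathbf x)]=1-2\,\mathrm{err}_{\mathbb D}(h).$$

**Definition 1.1.** A *scheme* consists of a randomized trainer and a deterministic decoder. The trainer draws i.i.d. examples $(\mathbf x_i,y_i)$, $i\le n$, and outputs a binary string. The decoder maps this string and an input $\mathbf x$ to a label $\hat h(\mathbf x)$.

- The scheme has *size* $S(d)$ if the string always has at most $S(d)$ bits.
- It is *tractable* if both algorithms run in time polynomial in $d$ and in the maximal bit length of an input.
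- It is *weakly generalizable* on a class of tasks if there is a constant $\epsilon>0$ such that $\mathbb E[\mathrm{err}_{\mathbb D}(\hat h)]\le\frac12-\epsilon$ for all large $d$ and all $\mathbb D$ in the class.

Only the output is charged. The trainer may use polynomially many samples and bits of internal precision.

For deep models we use the architecture of Hernandez et al. (2022), with $L-1$ hidden layers of width $K$ and $p$ parameters in total:

$$F_{NN}(\mathbf x,\mathbf W)=\mathbf w_{0,L}^\top\mathbf x+\sum_{l=1}^{L-1}\mathbf w_{l,L}^\top\mathbf z_l,\qquad \mathbf z_l=\big[\mathbf W_l^\top\mathbf z_{l-1}+\mathbf W_{0,l}^\top\mathbf x+\mathbf b_l\big]_+. \tag{1.1}$$

The term $\mathbf W_l^\top\mathbf z_{l-1}$ is absent for $l=1$. The predicted label is the sign of $F_{NN}$.

## 2. Main results

Theorem 2.7 is the main result. We first record the two standard upper bounds with which it should be compared.

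### 2.1. Size of globally optimal quantized solutions

**Proposition 2.1.** *For a scheme of size $S$ that uses $n$ examples, the expected error exceeds the expected training error by at most $\sqrt{(S+1)/n}$.*

**Remark 2.2.** This is the counting argument behind Theorem 2.4 of Hernandez et al. (2022). If a model with $p$ binary or ternary weights is perfect, exhaustive search attains error $\epsilon$ with $O(p)$ bits and $O(p/\epsilon^2)$ examples.

### 2.2. Size of computable quantized solutions

#### 2.2.1. The data generation process

**Definition 2.3.** Let $\mathcal R$ be the class of tasks for which some $\mathbf w^*\in\{-1,1\}^d$ satisfies $y\,\mathbf w^{*\top}\mathbf x>0$ almost surely. Let $\mathcal B(\upsilon)\subset\mathcal R$ consist of the tasks with $\mathbf x\in\{-1,1\}^d$ for which some such $\mathbf w^*$ satisfies, almost surely,

$$y\,\mathbf w^{*\top}\mathbf x\ge\upsilon\|\mathbf w^*\|\|\mathbf x\|.$$

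**Remark 2.4.** Every task in $\mathcal R$ with inputs in $\{-1,1\}^d$ lies in $\mathcal B(1/d)$. After the inputs are normalized, tasks in $\mathcal B(\upsilon)$ satisfy Assumption 2.7 of Hernandez et al. (2022) with margin $\upsilon/\sqrt{2\pi}$. In their notation, take $C_g(\mathbf u)=\mathrm{sign}(\mathbf w^{*\top}\mathbf u)$.

#### 2.2.2. Rounding

The baseline trains in high precision and then applies randomized rounding (Raghavan & Thompson, 1987).

**Algorithm 1.** Training followed by rounding

**Step 1.** Find a rational $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|\le1$ and $y_i\bar{\mathbf w}^\top\mathbf x_i\ge\upsilon\sqrt d/2$ for all $i$.

**Step 2.** Let $\Delta=\epsilon\upsilon/2$. Round the entries of $\bar{\mathbf w}/\Delta$ to adjacent integers, independently and without bias. Call the result $\mathbf z$.

**Step 3.** Let $B=\lceil\log(1+1/(\Delta\sqrt d))\rceil$. For each $j$, output the sign of $z_j$, the lowest $B$ bits of $|z_j|$, and $\lfloor|z_j|/2^B\rfloor$ in unary with a stop bit. The model is $\mathrm{sign}(\mathbf z^\top\mathbf x)$.

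**Proposition 2.5.** *Fix a rational $\epsilon\in(0,1)$ and let $\upsilon\in[1/d,1]$ be rational. Algorithm 1 is a tractable scheme with expected error at most $\epsilon$ on $\mathcal B(\upsilon)$ and size at most*

$$d\left(\log\Big(1+\frac{2}{\epsilon\upsilon\sqrt d}\Big)+4\right).$$

#### 2.2.3. Optimality of rounding

The following is the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Assumption 2.6 (Gap-ETH).** There are constants $c,\epsilon_0>0$ such that no randomized algorithm running in time $O(2^{cm})$ distinguishes satisfiable 3CNF formulas with $m$ clauses from those in which every assignment violates at least $\epsilon_0m$ clauses.

**Theorem 2.7.** *Fix $\eta\in(0,\frac12]$. Suppose that a tractable scheme of size $S(d)$ is weakly generalizable on $\mathcal B(d^{-1/2-\eta})$.*

*(a) Under Assumption 2.6, $S(d)$ is not $o(d\log d)$.*

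*(b) Unless NP has randomized quasi-polynomial-time algorithms, $S(d)$ is not $O(d(\log d)^\theta)$ for any $\theta<1$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $S(d)$ is not $O(d\log\log d)$.*

**Remark 2.8.**

1. Part (a) matches Proposition 2.5 up to a constant factor. Error $0.49$ therefore requires the same order of model size as error $0.01$.
2. Part (c) and Proposition 2.5 identify $d^{-1/2}$ as the threshold margin for training with $O(1)$ bits per weight. This is also the typical margin of a uniformly random input.
3. The theorem covers post-training quantization of any model that can itself be trained in polynomial time.

#### 2.2.4. Deep networks

Theorem 2.7 allows a trainer to exchange precision for additional neurons. The next result shows that the same cost recurs at larger network sizes.

Let $J=K(L-1)$. Let $\mathcal N(J)$ be the class of tasks with inputs $(\mathbf x,\mathbf c,\mathbf 1)\in\{-1,1\}^{d+2d+2d}$ that have two properties. First, $\mathbf c$ takes at most $J$ values, whose pairwise Hamming distances exceed $d/2$. Second, conditionally on each value of $\mathbf c$, the pair $(\mathbf x,y)$ is a task in $\mathcal B(1/d)$.

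**Theorem 2.9.** *Let $K\le d$ and $2\le L\le d^{O(1)}$ be computable in time polynomial in $d$. Consider architecture (1.1) with $5d$ inputs.*

*(a) Every task in $\mathcal N(J)$ is classified without error by some $\mathbf W\in\{-1,0,1\}^p$.*

*(b) For every fixed $\epsilon>0$, a tractable scheme attains expected error $\epsilon$ on $\mathcal N(J)$ in this architecture, with integer weights of magnitude at most $d^2$.*

*(c) Under Assumption 2.6, no tractable scheme of size $o(p\log d)$ is weakly generalizable on $\mathcal N(J)$.*

**Remark 2.10.** By (a), the ternary grid is expressive enough, and by (b), the network is easy to train. The cost in (c) is thus due to finding a short description. The networks in (a) and (b) use only the connections from the input and to the output.

### 2.3. A quantization algorithm for unrestricted inputs and its optimality

On $\mathcal R$ the margin can be arbitrarily small, so rounding gives no bound in terms of $d$ alone. The following algorithm does. It adapts the dimension reduction of Lenstra (1983). No branching is needed, because the feasible set contains the origin and the output may be rescaled.

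**Algorithm 2.** Training by lattice reduction

**Step 1.** Let $\Lambda=\mathbb Z^d$, $\rho=2d^2$, $\gamma=2^{\lceil d/2\rceil}$ and $Q=2d\rho\gamma$.

**Step 2.** Let
$$P=\{\mathbf w\in\mathrm{span}\,\Lambda:\ \|\mathbf w\|_\infty\le1,\ y_i\mathbf w^\top\mathbf x_i\ge0\text{ for all }i\}.$$
Compute a point $\mathbf c$ and a centered ellipsoid $E\subset\mathrm{span}\,\Lambda$ with $\mathbf c+E\subseteq P\subseteq\mathbf c+\rho E$. Let $\|\cdot\|_E$ be the Euclidean norm with unit ball $E$.

**Step 3.** Compute an LLL-reduced basis $(\mathbf b_j)$ of $\Lambda$ in this norm, with Gram–Schmidt vectors $(\mathbf b_j^*)$. If $\|\mathbf b_j^*\|_E>2\rho\gamma$ for some $j$, take the first such $j$, replace $\Lambda$ by the lattice generated by $\mathbf b_1,\dots,\mathbf b_{j-1}$, and return to Step 2.

**Step 4.** Apply the nearest-plane algorithm to the target $Q\mathbf c$ and output the resulting $\mathbf z\in\Lambda$.

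**Theorem 2.11.** *On examples from a task in $\mathcal R$, Algorithm 2 runs in polynomial time and returns $\mathbf z\in\mathbb Z^d$ with $\|\mathbf z\|_\infty\le Q$ and $y_i\mathbf z^\top\mathbf x_i>0$ for all $i$. It gives a tractable scheme of size $d^2/2+O(d\log d)$ with expected error $O(d/\sqrt n)$.*

**Assumption 2.12 (LWE).** For every $\theta\in(0,1)$, with $q=2^{\lceil m^\theta\rceil}$, there are distributions of integer vectors $(\mathbf s,\mathbf e)\in[-m,m]^{2m}$ with the following property. For an independent uniform $A\in\mathbb Z_q^{m\times m}$, no randomized polynomial-time algorithm distinguishes $(A,A\mathbf s+\mathbf e\bmod q)$ from a uniform pair with constant advantage for all large $m$.

This is Learning with Errors with a short secret and subexponential modulus. It follows from the worst-case quantum hardness of approximating standard lattice problems within $2^{m^\theta}$ for every $\theta<1$ (Regev, 2009; Applebaum, Cash, Peikert, & Sahai, 2009; Peikert, Regev, & Stephens-Davidowitz, 2017).

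**Theorem 2.13.** *Under Assumption 2.12, for every $\eta\in(0,1)$, no tractable scheme of size $O(d^{2-\eta})$ is weakly generalizable on $\mathcal R$. This holds even if each input coordinate has at most $d$ bits.*

### 2.4. Algorithm-independent incompressibility

The lower bounds rest on the following unconditional result. Let $\mathbf g\in\mathbb R^\lambda$ be either standard Gaussian or uniform on $\{-1,1\}^\lambda$. Let $y$ be a uniform sign, and let $\mathbf Z\sim N(0,\Gamma)$ in $\mathbb R^M$ with $\Gamma\succeq\sigma^2I$ and $\sigma>0$. These three variables are independent. For a matrix $F\in\mathbb R^{\lambda\times M}$ and a fixed $\boldsymbol\mu\in\mathbb R^M$, put

$$\mathbf t=F^\top\mathbf g+y\boldsymbol\mu+\mathbf Z,\qquad \mathrm{cor}_F(h)=\mathbb E[y\,h(\mathbf g,\mathbf t)]. \tag{2.1}$$

**Theorem 2.14.** *There is a universal constant $c_0>0$ such that the following holds. Let $T\ge\sigma$ and $\beta\in(0,1)$, and define*

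$$\ell=M+M\ln\frac T\sigma+\ln\frac6\beta,\qquad \mathcal A=\{\boldsymbol\alpha\in\mathbb R^M:\ |\boldsymbol\alpha^\top\boldsymbol\mu|\ge c_0\beta,\ \boldsymbol\alpha^\top\Gamma\boldsymbol\alpha\le4\ell\}.$$

*Let $F$ be a random matrix with finitely many values. If $\mathbf g$ is uniform on $\{-1,1\}^\lambda$, assume that $\|F\boldsymbol\alpha\|_\infty\le\pi/4$ for all these values and all $\boldsymbol\alpha\in\mathcal A$. Then every fixed measurable $h$ with $|h|\le1$ that vanishes for $\|\mathbf t\|_\infty>T$ satisfies*

$$\mathbb P_F[\mathrm{cor}_F(h)\ge\beta]\le e^{3\ell}\sup_{\boldsymbol\alpha\in\mathcal A,\ \mathbf v\in\mathbb R^\lambda}\mathbb P_F\big[\|F\boldsymbol\alpha-\mathbf v\|^2\le4\ell\big]. \tag{2.2}$$

**Remark 2.15.** A linear model reads $y$ from $\boldsymbol\alpha^\top\mathbf t-(F\boldsymbol\alpha)^\top\mathbf g$, so it must store the weights $F\boldsymbol\alpha$. The theorem says that a nonlinear model saves only $O(\ell)$ bits over storing such a vector approximately. In the proof of Theorem 2.7, a satisfiable instance admits an $\boldsymbol\alpha$ for which each weight is a single random sign. An unsatisfiable instance forces a typical weight to be a sum of many random signs.

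## 3. Conclusions

The existence of a perfect one-bit model does not make low-precision training tractable, even when full-precision training is a linear program. Under the stated assumptions, the cost is $\Theta(\log d)$ bits per weight for one-bit inputs and $d^{1-o(1)}$ bits per weight for unrestricted inputs, in any model format.

These are worst-case results, so they are compatible with the empirical success of quantization. They show that a guarantee of $O(1)$ bits per weight requires additional structure in the data, such as a large margin, or additional weights. The optimal constant in Theorem 2.7(a) is not determined here. It also remains open whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone implies that bound.

## Appendix

### A.1. Proof of Proposition 2.1

**Proof.** The decoder defines fewer than $2^{S+1}$ classifiers. For each, the difference between error and training error is centered and sub-Gaussian with variance proxy $1/(4n)$. The expected maximum of these differences is at most $\sqrt{(S+1)\ln2/(2n)}$. □

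### A.2. Proof of Proposition 2.5

**Proof.** The convex feasible set in Step 1 contains the ball of radius $\upsilon/4$ about $(1-\upsilon/4)\mathbf w^*/\sqrt d$. The ellipsoid method therefore finds $\bar{\mathbf w}$ in polynomial time.

The variable $(\Delta\mathbf z-\bar{\mathbf w})^\top\mathbf x_i$ is centered with variance at most $\Delta^2d/4$. By Chebyshev's inequality, example $i$ is misclassified with probability at most $\Delta^2/\upsilon^2=\epsilon^2/4$.

Since $\|\mathbf z\|_1\le\sqrt d/\Delta+d\le2^Bd$, the unary parts have total length at most $d$. Hence $S\le d(B+3)$. Apply Proposition 2.1 with $n=\lceil4(S+1)/\epsilon^2\rceil$. □

### A.3. Proof of Theorem 2.7

**Proof.** A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a rational probability distribution on $E$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest probability of the satisfied edges. Let $\mathrm{wt}(u)$ be the total probability of the edges at $u\in U$.

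Let $N\ge|E||\Sigma|$ be a sufficiently large integer, let the instance have bit length $N^{O(1)}$, and let $\delta\le1/2$. Steps 1–5 show that a scheme of small size distinguishes value $1$ from value at most $\delta$. Step 6 chooses the instances.

**Step 1 (construction).** Put $s=N^{\lceil4/\eta\rceil}$ and

$$\sigma=sN^2,\quad\tau=sN^5,\quad R=sN^{10},\quad T=4sN^{13},\quad\lambda_0=s^2N^{24},\quad\rho=\frac1{sN^9}.$$

Index the coordinates of $\mathbb R^M$ by $(U\cup V)\times\Sigma$, so that $M\le2N$. Fix $v_0\in V$. Let $H$ be the matrix whose rows are the linear forms

$$\sum_{a:\,\pi_e(a)=b}\alpha_{u,a}-\alpha_{v,b}\qquad(e=(u,v)\in E,\ b\in\Sigma), \tag{A.1}$$

$$\sum_b\alpha_{v,b}-\sum_b\alpha_{v_0,b}\qquad(v\in V\setminus\{v_0\}). \tag{A.2}$$

It has at most $2N$ rows, with entries in $\{-1,0,1\}$. Let $\boldsymbol\mu$ equal $\tau$ on $\{v_0\}\times\Sigma$ and $0$ elsewhere. Let $\mathbf Z=\sigma\boldsymbol\xi+RH^\top\boldsymbol\xi'$ for independent standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$. Thus $\Gamma=\sigma^2I+R^2H^\top H$.

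The random matrix $F$ has $\lceil\lambda_0\mathrm{wt}(u)\rceil$ rows for each $u\in U$. A row belonging to $u$ has uniform signs in the columns $\{u\}\times\Sigma$ and zeros elsewhere. All signs are independent. The number $\lambda$ of rows lies in $[\lambda_0,\lambda_0+N]$.

Given $F$, draw $\mathbf g$ uniformly from $\{-1,1\}^\lambda$ and define $\mathbf t$ by (2.1). Each $t_j-y\mu_j$ is sub-Gaussian with variance proxy at most $\lambda+\sigma^2+2NR^2\le2\lambda_0$. Therefore the event

$$\mathcal E=\{\|\mathbf t\|_\infty\le T,\ \|\boldsymbol\xi\|_\infty\le N\}$$

has probability at least $1-e^{-N}$, for every $F$.

When $\|\mathbf t\|_\infty\le T$, let $\hat t_j$ be a multiple of $4$ nearest to $t_j$. Let $\mathbf u_j\in\{-1,1\}^{T/2}$ be the nondecreasing string with sum $\hat t_j/2$. It exists because $T/2$ and $\hat t_j/2$ are even. Set

$$\mathbf x=(\mathbf g,\mathbf u_1,\mathbf u_1,\dots,\mathbf u_M,\mathbf u_M),\qquad d=\lambda+MT=(1+o(1))\lambda_0.$$

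Let $\mathbb D_F$ be the law of $(\mathbf x,y)$ conditioned on $\mathcal E$.

The variables that are rounded or thresholded have bounded densities. Using polynomially many bits per Gaussian and polynomially many rejection trials, one can therefore sample $\mathbb D_F$ within total variation distance $2^{-N}$. This changes the expectations in Step 5 by $o(1)$, and we ignore it.

**Step 2 (value 1).** Let $\boldsymbol\alpha^*\in\{0,1\}^M$ be the indicator of a labeling that satisfies every edge. Here we assume, as we may, that all edges have positive probability. Then

$$H\boldsymbol\alpha^*=0,\qquad\boldsymbol\alpha^{*\top}\boldsymbol\mu=\tau,\qquad F\boldsymbol\alpha^*\in\{-1,1\}^\lambda.$$

Define $\mathbf w^*\in\{-1,1\}^d$ to be $-F\boldsymbol\alpha^*$ on $\mathbf g$, to be $1$ on the first copy of each $\mathbf u_j$, and to be $2\alpha_j^*-1$ on the second copy. Then

$$\mathbf w^{*\top}\mathbf x=\boldsymbol\alpha^{*\top}\hat{\mathbf t}-(F\boldsymbol\alpha^*)^\top\mathbf g=y\tau+\sigma\boldsymbol\alpha^{*\top}\boldsymbol\xi+\boldsymbol\alpha^{*\top}(\hat{\mathbf t}-\mathbf t).$$

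On $\mathcal E$ this gives $y\,\mathbf w^{*\top}\mathbf x\ge\tau-\sigma MN-2M\ge\tau/2$. The normalized margin is at least

$$\frac{\tau}{2d}\ge N^{-8}d^{-1/2}\ge d^{-1/2-\eta},$$

where the last inequality uses $d\ge s^2\ge N^{8/\eta}$. Hence $\mathbb D_F\in\mathcal B(d^{-1/2-\eta})$ for every $F$.

**Step 3 (value at most $\delta$: the set $\mathcal A$).** We apply Theorem 2.14 with $\beta=1/N$. Here $\ell=O(N\log N)$, so $4\ell\le N^2$. Every $\boldsymbol\alpha\in\mathcal A$ satisfies

$$\|\boldsymbol\alpha\|\le\frac N\sigma,\qquad\|H\boldsymbol\alpha\|\le\frac NR=\rho,\qquad\Big|\sum_b\alpha_{v_0,b}\Big|\ge\frac{c_0}{N\tau}=c_0N^3\rho.$$

The first inequality gives $\|F\boldsymbol\alpha\|_\infty\le\sqrt M\|\boldsymbol\alpha\|\le\pi/4$, as the theorem requires.

By (A.2), each $v\in V$ has $|\sum_b\alpha_{v,b}|\ge(c_0N^3-1)\rho$. Since $|\Sigma|\le N$, some label $b_v$ has $|\alpha_{v,b_v}|\ge(N+1)\rho$. For $u\in U$ let

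$$I_u=\{a\in\Sigma:|\alpha_{u,a}|\ge\rho\}.$$

By (A.1), each edge $e=(u,v)$ has $|\sum_{a:\pi_e(a)=b_v}\alpha_{u,a}|\ge N\rho$. So $I_u$ contains a label $a$ with $\pi_e(a)=b_v$.

Label each $v$ by $b_v$ and each $u$ by a uniform element of $I_u$. An edge at $u$ is satisfied with probability at least $1/|I_u|$. The weighted inequality of arithmetic and geometric means now gives

$$\prod_{u\in U}|I_u|^{-\mathrm{wt}(u)}\le\sum_{u\in U}\frac{\mathrm{wt}(u)}{|I_u|}\le\delta. \tag{A.3}$$

**Step 4 (value at most $\delta$: incompressibility).** We use the following theorem of Erdős (1945). If $k$ real numbers have magnitude at least $\rho$, their sum with independent uniform signs lies in a given open interval of length $2\rho$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$.

Fix $\boldsymbol\alpha\in\mathcal A$ and $\mathbf v\in\mathbb R^\lambda$. For a row $i$ belonging to $u$, condition on its signs outside $I_u$ to obtain

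$$\mathbb P\big[|(F\boldsymbol\alpha)_i-v_i|<\rho\big]\le|I_u|^{-1/2}.$$

If $\|F\boldsymbol\alpha-\mathbf v\|^2\le4\ell$, this event fails for at most $k_0=N^2/\rho^2=\lambda_0/N^4$ rows. There are at most $\lambda^{k_0}$ sets of $k_0$ rows. Omitting one row from the product of the bounds costs a factor of at most $N$. By independence of the rows and (A.3),

$$\mathbb P\big[\|F\boldsymbol\alpha-\mathbf v\|^2\le4\ell\big]\le(\lambda N)^{k_0}\prod_u|I_u|^{-\lambda_0\mathrm{wt}(u)/2}\le2^{o(d)}\delta^{\lambda_0/2}.$$

Let $h$ be a classifier on $\{-1,1\}^d$. Regard it as a function of $(\mathbf g,\mathbf t)$, extended by zero when $\|\mathbf t\|_\infty>T$. This function does not depend on $F$, and $|\mathrm{cor}_F(h)-\mathrm{cor}_{\mathbb D_F}(h)|\le2e^{-N}$. Since $\ell=o(d)$ and $\delta\le1/2$, Theorem 2.14 yields

$$\mathbb P_F\big[\mathrm{cor}_{\mathbb D_F}(h)\ge2/N\big]\le\delta^{d/3}. \tag{A.4}$$

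**Step 5 (the test).** Suppose that

$$S(d)\le\frac d4\log\frac1\delta. \tag{A.5}$$

Draw $F$, train on $\mathbb D_F$, and compute $y\hat h(\mathbf x)$ on a fresh example. If the value is $1$, the expectation is at least $2\epsilon$, by Step 2 and weak generalizability. If the value is at most $\delta$, apply (A.4) to each possible output string. The expectation is then at most

$$2/N+2^{S(d)+1}\delta^{d/3}\le2/N+2\delta^{d/12}=o(1).$$

Thus $O(\epsilon^{-2})$ independent repetitions distinguish the two cases in time $N^a$. The constant $a$ depends only on $\eta$ and on the scheme.

**Step 6 (the instances).** For every constant $C$, distinguishing value $1$ from value at most $(\log N)^{-C}$ is NP-hard (Dinur & Steurer, 2014). Since $d=N^{\Theta(1)}$, a size $O(d\log\log d)$ satisfies (A.5) for large $C$. This proves (c).

For the other parts, take a 3CNF formula with $m$ clauses that is either satisfiable or has at least $\epsilon_0m$ violated clauses under every assignment. In the clause–variable game, one player gives a satisfying assignment to a random clause, and the other must agree with it on a random variable of that clause. The game has value $1$ in the first case and at most $1-\epsilon_0/3$ in the second. By Raz (1998), its $r$-fold repetition has value $1$ or at most $\delta=2^{-c_1r}$, where $c_1>0$ depends only on $\epsilon_0$.

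The gap problem for formulas is NP-hard for some $\epsilon_0>0$ (Arora, Lund, Motwani, Sudan, & Szegedy, 1998). Taking $r=\lceil(\log m)^j\rceil$ and $N=(24m)^r$ gives a quasi-polynomial reduction with $\log(1/\delta)=\Omega((\log N)^{j/(j+1)})$. Choosing $j/(j+1)>\theta$ proves (b).

For (a) we use the unordered repetition of Dinur (2016). The edges are the multisets of $r$ clause–variable incidences, weighted by their probabilities under $r$ independent draws. The endpoints of an edge are its multiset of clauses and its multiset of variables. A label assigns the variables occurring in a vertex, so $|\Sigma|\le8^r$. The map $\pi_e$ is restriction, and it is defined on the assignments that satisfy the clauses.

A satisfiable formula gives value $1$. Any labeling gives a strategy for the ordered repetition that is at least as successful. So the value is at most $2^{-c_1r}$ in the second case.

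Let $r=\lceil m/j\rceil$ for a constant $j$. Then $|E|\le\binom{3m+r}{r}\le(11j)^r$, and we may take $N=(88j)^r$. Choose $j$ so large that $N^a=O(2^{cm})$. For this fixed $j$ we have $\log(1/\delta)=\Omega(\log d)$. A size $o(d\log d)$ therefore satisfies (A.5) for large $m$, which contradicts Assumption 2.6. □

### A.4. Proof of Theorem 2.9

**Proof.** Counting the parameters in (1.1) gives $5dJ\le p\le13dJ$.

**Step 1 (parts (a) and (b)).** Let $\mathbf c_j$ be the values of $\mathbf c$. Given integer vectors $\mathbf w_j$ and an integer $R\ge1$ with $\|\mathbf w_j\|_\infty\le R$, let hidden neuron $j$ compute

$$\big[\mathbf w_j^\top\mathbf x+R\,\mathbf c_j^\top\mathbf c-R\,\mathbf 1^\top\mathbf 1+1\big]_+.$$

The third term is supplied by the constant inputs. The output is the sum of these neurons minus one constant input. All other parameters are zero.

If $\mathbf c\ne\mathbf c_j$, the argument of neuron $j$ is at most $Rd-R(d+1)+1\le0$. So when $\mathbf c=\mathbf c_j$, the output is $[\mathbf w_j^\top\mathbf x+1]_+-1$. This has the sign of $\mathbf w_j^\top\mathbf x$. The perfect $\pm1$ vectors with $R=1$ give (a).

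For (b), group the examples by $\mathbf c$ and run the perceptron algorithm on each group. Since $y\,\mathbf w^{*\top}\mathbf x\ge1$, it stops after at most $\|\mathbf w^*\|^2\|\mathbf x\|^2=d^2$ updates. It returns a consistent integer vector with entries of magnitude at most $d^2$. Take $R=d^2$ and apply Proposition 2.1.

**Step 2 (part (c)).** Draw $\mathbf c_1,\dots,\mathbf c_J$ uniformly. They fail the distance condition with probability at most $J^2e^{-d/4}=o(1)$. Draw independent matrices $F_1,\dots,F_J$ as in A.3, with $\eta=1/2$. An example consists of a uniform $j$ and a draw from $\mathbb D_{F_j}$, with $(\mathbf c_j,\mathbf 1)$ appended to the input. If the Label Cover value is $1$, the expected correlation of a weakly generalizable scheme is at least $2\epsilon-o(1)$.

Suppose that the value is at most $\delta$, and fix the $\mathbf c_j$ and a classifier $h$. Correlation at least $\epsilon$ requires correlation at least $\epsilon/2$ on at least $\epsilon J/2$ groups. These events are independent across groups. By (A.4), the probability is at most $2^J\delta^{\epsilon dJ/6}$.

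If $S\le\frac18\epsilon dJ\log(1/\delta)$, the expected correlation is therefore at most

$$\epsilon+2^{J+1}\delta^{\epsilon dJ/24}=\epsilon+o(1).$$

The resulting test takes time $N^{O(1)}$ because $J\le d^{O(1)}$. The unordered repetition in A.3 has $\log(1/\delta)=\Omega(\log d)$, which completes the proof. □

### A.5. Proof of Theorem 2.11

**Proof.** We use three polynomial-time procedures.

- For a full-dimensional rational polytope in dimension $k$, one can compute concentric, homothetic, rational inner and outer ellipsoids with ratio $(k+1)\sqrt k$ (Grötschel, Lovász, & Schrijver, 1988, Section 4.6). This ratio is at most $\rho$.
- LLL reduction gives a basis whose Gram–Schmidt coefficients have magnitude at most $1/2$, with $\|\mathbf b_i^*\|_E\ge2^{-(i-j)/2}\|\mathbf b_j^*\|_E$ for $i\ge j$ (Lenstra, Lenstra, & Lovász, 1982).
- The nearest-plane algorithm finds a lattice point within distance $\frac12(\sum_j\|\mathbf b_j^*\|_E^2)^{1/2}$ of any rational target in the span (Babai, 1986).

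**Step 1.** We show that $\mathbf w^*\in\Lambda$ throughout. While this holds, $P$ contains a relative neighborhood of $\mathbf w^*/2$, so it is full-dimensional in $\mathrm{span}\,\Lambda$. Since $0,\mathbf w^*\in P$, we have $\|\mathbf w^*\|_E\le2\rho$.

Suppose that the algorithm selects the index $j$. Then $\|\mathbf b_i^*\|_E>2\rho$ for all $i\ge j$. A lattice vector whose last nonzero coefficient has index $i$ has norm at least $\|\mathbf b_i^*\|_E$. Hence $\mathbf w^*$ lies in the lattice generated by $\mathbf b_1,\dots,\mathbf b_{j-1}$.

**Step 2.** The rank decreases at each repetition, so there are at most $d$ rounds. Each retained basis vector has $E$-norm at most $2\rho\gamma\sqrt d$. Also $E\subseteq\frac12(P-P)\subseteq[-1,1]^d$. The retained vectors thus have integer entries of $O(d)$ bits in every round, and the total time is polynomial.

**Step 3.** At termination, $\|\mathbf z-Q\mathbf c\|_E\le\sqrt d\,\rho\gamma<Q$. So $\mathbf z/Q$ lies in the relative interior of $P$, and $\|\mathbf z\|_\infty\le Q$. Each form $\mathbf w\mapsto y_i\mathbf w^\top\mathbf x_i$ is nonnegative on $P$ and positive at $\mathbf w^*$. It is therefore positive on the relative interior. The output takes $d\lceil\log(2Q+1)\rceil$ bits, and Proposition 2.1 bounds the error. □

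### A.6. Proof of Theorem 2.13

**Proof.** Take $\theta=1-\eta/2$ in Assumption 2.12. Let $(A,\mathbf b)$ be the pair to be tested, with entries in $\{0,\dots,q-1\}$, and let $m$ be large.

**Step 1 (construction).** Draw $\mathbf g\sim N(0,I_m)$, $\xi\sim N(0,1)$ and a uniform sign $y$. Put

$$t=\mathbf b^\top\mathbf g+m^4y+\xi,\qquad\mathbf z=(q\mathbf g,\ A^\top\mathbf g,\ t).$$

Round $\mathbf z$ to a nearest integer vector $\hat{\mathbf z}$. Let $j=\lceil2\log m\rceil$ and $\mathbf a=(1,1,2,4,\dots,2^j)$. Form $\mathbf x$ by replacing each $\hat z_i$ with the block $\hat z_i\mathbf a$. Then $d=\Theta(m\log m)$.

Let $\mathbb D$ be the law of $(\mathbf x,y)$ conditioned on $\|\mathbf g\|_\infty\le\sqrt m$ and $|\xi|\le\sqrt m$. This event has probability $1-e^{-\Omega(m)}$. On it, $|t|\le T:=qm^2$, and each input coordinate has $O(m^\theta)\le d$ bits. As in A.3, $\mathbb D$ can be sampled efficiently up to negligible error.

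**Step 2 (the LWE case).** Write $\mathbf b=A\mathbf s+\mathbf e-q\mathbf k$, where $\mathbf k$ is an integer vector with $\|\mathbf k\|_\infty\le m^2$. The vector $\mathbf w=(\mathbf k,-\mathbf s,1)$ satisfies $\|\mathbf w\|_1\le2m^3$ and

$$\mathbf w^\top\mathbf z=m^4y+\mathbf e^\top\mathbf g+\xi.$$

Consequently $y\,\mathbf w^\top\hat{\mathbf z}\ge m^4-m^{5/2}-\sqrt m-m^3>0$.

The subset sums of $\mathbf a$ cover $\{0,\dots,2^{j+1}\}$. So every even integer of magnitude at most $2^{j+1}$ is a signed sum of all the entries of $\mathbf a$. Applying this to each $2w_i$ gives $\mathbf w^*\in\{-1,1\}^d$ with $\mathbf w^{*\top}\mathbf x=2\mathbf w^\top\hat{\mathbf z}$. Thus $\mathbb D\in\mathcal R$, and a weakly generalizable scheme has expected correlation at least $2\epsilon$.

**Step 3 (the uniform case).** Fix $A$. A classifier $h$ is then a function of $(\mathbf g,t)$ that does not depend on $\mathbf b$. Set it to zero for $|t|>T$. Apply Theorem 2.14 with $M=1$, $F=\mathbf b$, $\mu=m^4$, $\sigma=1$ and $\beta=1/m$.

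We have $\ell\le m$, and every $\alpha\in\mathcal A$ has $|\alpha|\ge c_0m^{-5}$. The condition $\|\alpha\mathbf b-\mathbf v\|^2\le4\ell$ leaves at most $m^6$ values for each $b_i$. Therefore

$$\mathbb P_{\mathbf b}[\mathrm{cor}_{\mathbb D}(h)\ge2/m]\le e^{3m}(m^6/q)^m\le q^{-m/2}.$$

Since $S(d)=O(d^{2-\eta})=o(m\log q)$, a union bound over the output strings shows that the expected correlation is $o(1)$. Training and then testing one fresh example distinguishes the two cases with advantage at least $\epsilon-o(1)$. This contradicts Assumption 2.12. □

### A.7. Proof of Theorem 2.14

**Proof.** Put $\omega=(\beta/6)(\sigma/T)^M$, so that $\ell=M+\ln(1/\omega)$. Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$. Let $\kappa$ be the Schwartz function with $\int\kappa(r)e^{-i\theta r}dr=\chi(\theta)$, and set $c_0=1/(2\|\kappa'\|_{L^1})$.

**Step 1 (removing low frequencies).** Fix $F$ with $\mathrm{cor}_F(h)\ge\beta$. For $r\in\mathbb R$ let

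$$\phi(r)=\mathbb E\,h(\mathbf g,F^\top\mathbf g+r\boldsymbol\mu+\mathbf Z).$$

Then $|\phi|\le1$ and $\frac12(\phi(1)-\phi(-1))\ge\beta$.

Let $\theta_0=c_0\beta$ and $\kappa_0(r)=\theta_0\kappa(\theta_0r)$. The convolution $\phi*\kappa_0$ is Lipschitz with constant $\|\kappa_0'\|_{L^1}=\beta/2$. Hence $\psi=\phi-\phi*\kappa_0$ satisfies

$$\sup_r|\psi(r)|\ge\tfrac12(\psi(1)-\psi(-1))\ge\beta/2. \tag{A.6}$$

**Step 2 (many frequencies correlate).** Define

$$h_{\boldsymbol\alpha}(\mathbf g)=(2T)^{-M}\int h(\mathbf g,\mathbf t)e^{-i\boldsymbol\alpha^\top\mathbf t}d\mathbf t,\qquad C_{\boldsymbol\alpha}(\mathbf v)=\mathbb E\big[h_{\boldsymbol\alpha}(\mathbf g)e^{i\mathbf v^\top\mathbf g}\big].$$

Both functions have modulus at most $1$, and neither depends on $F$.

Let $\nu=N(0,\Gamma^{-1})$. The density of $\mathbf Z$ at $\mathbf z$ is $(2\pi)^{-M/2}(\det\Gamma)^{-1/2}\,\mathbb E_{\boldsymbol\alpha\sim\nu}e^{-i\boldsymbol\alpha^\top\mathbf z}$. By Fubini's theorem,

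$$\phi(r)=D\,\mathbb E_{\boldsymbol\alpha\sim\nu}\big[e^{ir\boldsymbol\alpha^\top\boldsymbol\mu}C_{\boldsymbol\alpha}(F\boldsymbol\alpha)\big],\qquad D=\frac{(2T)^M}{(2\pi)^{M/2}\sqrt{\det\Gamma}}\le\Big(\frac T\sigma\Big)^M.$$

Passing from $\phi$ to $\psi$ multiplies the integrand by $1-\chi(\boldsymbol\alpha^\top\boldsymbol\mu/\theta_0)$. This factor lies in $[0,1]$ and vanishes when $|\boldsymbol\alpha^\top\boldsymbol\mu|\le\theta_0$. So (A.6) gives

$$\mathbb E_{\boldsymbol\alpha\sim\nu}\big[\mathbb 1(|\boldsymbol\alpha^\top\boldsymbol\mu|\ge\theta_0)\,|C_{\boldsymbol\alpha}(F\boldsymbol\alpha)|\big]\ge\frac{\beta}{2D}\ge3\omega.$$

Under $\nu$, the variable $\boldsymbol\alpha^\top\Gamma\boldsymbol\alpha$ is chi-squared with $M$ degrees of freedom. It exceeds $4\ell$ with probability at most $2^{M/2}e^{-\ell}\le\omega$. The frequencies with $|C_{\boldsymbol\alpha}(F\boldsymbol\alpha)|<\omega$ contribute at most a further $\omega$. Thus

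$$\mathrm{cor}_F(h)\ge\beta\quad\Longrightarrow\quad\nu\{\boldsymbol\alpha\in\mathcal A:|C_{\boldsymbol\alpha}(F\boldsymbol\alpha)|\ge\omega\}\ge\omega. \tag{A.7}$$

**Step 3 (a short list for each frequency).** This step follows the proof of the Johnson bound for codes. Fix $\boldsymbol\alpha\in\mathcal A$. Among the possible values $\mathbf v$ of $F\boldsymbol\alpha$ with $|C_{\boldsymbol\alpha}(\mathbf v)|\ge\omega$, take a maximal family $\mathbf v_1,\dots,\mathbf v_k$ with pairwise squared distances greater than $4\ell$. For $j\ne j'$,

$$\big|\mathbb E\,e^{i(\mathbf v_j-\mathbf v_{j'})^\top\mathbf g}\big|\le e^{-\|\mathbf v_j-\mathbf v_{j'}\|^2/2}\le e^{-2\ell}\le\omega^2/2.$$

The first inequality is an equality for Gaussian $\mathbf g$. For uniform signs it follows from $0\le\cos z\le e^{-z^2/2}$ on $[-\pi/2,\pi/2]$.

Choose complex numbers $\zeta_j$ of modulus $1$ with $\zeta_jC_{\boldsymbol\alpha}(\mathbf v_j)\ge\omega$. Since $|h_{\boldsymbol\alpha}|\le1$, the Cauchy–Schwarz inequality gives

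$$k^2\omega^2\le\mathbb E\Big|\sum_j\zeta_je^{i\mathbf v_j^\top\mathbf g}\Big|^2\le k+\frac{k^2\omega^2}2.$$

Hence $k\le2/\omega^2$. Let $\Pi$ be the supremum in (2.2), with $\Pi=0$ if $\mathcal A$ is empty. By maximality of the family,

$$\mathbb P_F\big[|C_{\boldsymbol\alpha}(F\boldsymbol\alpha)|\ge\omega\big]\le2\Pi/\omega^2. \tag{A.8}$$

**Step 4.** Integrate (A.8) over $\mathcal A$ with respect to $\nu$ and use (A.7). This gives $\omega\,\mathbb P_F[\mathrm{cor}_F(h)\ge\beta]\le2\Pi/\omega^2$. Since $2/\omega^3\le e^{3\ell}$, inequality (2.2) follows. □
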